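\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\MNW}{\mathrm{MNW}}

\title{\bf Characterizing Maximum Nash Welfare:\\ Consistency in Place of Welfarism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the maximum Nash welfare rule for indivisible goods with additive utilities, without assuming that the rule maximizes anything.
Among set-valued rules that are symmetric, continuous, and Pareto indifferent, it is the only one that is Pareto optimal, envy-free up to one good, and consistent in the sense of Balinski and Young.
Uniqueness holds on all profiles in which every good has value to someone and all agents can receive positive utility.
The fairness requirement can be weakened to proportionality up to $k$ goods for two agents, for any fixed $k$.
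\end{abstract}

\section{Introduction}

A basic task in fair division is to distribute indivisible goods among agents who value them differently.
Since envy cannot always be avoided, one usually asks for an allocation that is \emph{envy-free up to one good (EF1)} and \emph{Pareto optimal (PO)}.
For additive utilities, \citet{CKM19} showed that both properties are achieved by the \emph{maximum Nash welfare (MNW)} rule, which maximizes the product of the agents' utilities.
Many other rules achieve them too, such as that of \citet{BKV18}, so these properties alone do not single out MNW.

Several results identify MNW within the class of \emph{welfarist rules}, which maximize a function of the agents' utilities.
\citet{S23} proved that it is the only additive welfarist rule guaranteeing EF1, and \citet{YS23} extended this to all continuous and strictly increasing welfare functions.
Most recently, \citet{CST26} reached the same conclusion from \emph{proportionality up to $k$ goods (PROP$k$)}, for any fixed $k$.

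These theorems tell us which function to maximize once we have decided to maximize one.
Is MNW still distinguished if we compare it with market procedures, picking procedures, or rules that treat different profiles in unrelated ways?
\citet{BST26} describe it as a challenge to find axioms that separate MNW from all other rules.
They do so for binary utilities, and report this as the first such characterization in any domain.
In that domain, however, MNW coincides with leximin and many other rules.
Their axioms also include strategyproofness, which MNW violates for general additive utilities.

In this paper, we give a characterization for general additive utilities.
The main axiom is \emph{consistency}, in the form used for apportionment by \citet{BY82}: every part of a chosen allocation must be chosen when considered on its own, and may be replaced by any other allocation chosen for that part.
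We also impose three standard regularity conditions, namely symmetry, continuity, and Pareto indifference.
We prove that a regular, consistent, PO, and EF1 rule chooses exactly the MNW allocations whenever all agents can receive positive utility; goods that nobody values are excluded throughout.
In place of EF1, it suffices that the rule chooses at least one PROP$k$ allocation in each such profile with two agents.\footnote{Consistency requires a variable number of agents, and a non-additive welfarist rule need not be consistent. Our theorem therefore does not formally contain that of \citet{CST26}.}

The closest earlier uses of consistency concern convex problems.
\citet{L88} characterized the Nash bargaining solution, in a model where a solution depends only on the set of feasible utility vectors, and \citet{T88} characterized competitive allocations of divisible goods.
Our first lemma combines Thomson's idea of replicating agents with the many identical goods of \citet{CST26}, and shows that the rule must choose every competitive allocation.
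With indivisible goods, such allocations often do not exist.
Moreover, an allocation can maximize the Nash product for each proper subgroup without doing so for the whole group.
The main work is to show that consistency nevertheless determines the rule.

\section{Preliminaries}

A \emph{profile} $P$ consists of a finite set $N$ of $n\ge1$ agents, a finite set $G$ of goods, and additive utility functions $u_i:2^G\to\mathbb R_{\ge0}$ for $i\in N$.
Both $N$ and $G$ may vary.
Agent $i$ \emph{values} $g$ if $u_i(g)>0$, and we require every good to be valued by some agent.
A good is \emph{private} if exactly one agent values it, and \emph{contested} otherwise.

An \emph{allocation} $A=(A_i)_{i\in N}$ partitions $G$ into possibly empty bundles, and its \emph{Nash product} is $\prod_{i\in N}u_i(A_i)$.
A profile is \emph{positive-admitting} if some allocation has positive Nash product.
An allocation $A$ is
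\begin{itemize}
\item \emph{EF1} if for all $i,j\in N$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $u_i(A_i)\ge u_i(A_j\setminus\{g\})$;
\item \emph{PROP$k$} if for all $i\in N$, some $B\subseteq G\setminus A_i$ with $|B|\le k$ satisfies $u_i(A_i\cup B)\ge u_i(G)/n$;
\item \emph{PO} if no allocation makes some agent better off and no agent worse off;
\item \emph{competitive} if all agents have positive utility and $u_j(g)/u_j(A_j)\le u_i(g)/u_i(A_i)$ for all $i,j\in N$ and $g\in A_i$.\footnote{That is, $A$ would be a competitive equilibrium from equal incomes even if the goods were divisible.}
\end{itemize}

A \emph{rule} $F$ assigns to each profile $P$ a nonempty set $F(P)$ of \emph{chosen} allocations.
It is PO if all chosen allocations are PO.
In that case every good goes to an agent who values it.
Hence, given $A\in F(P)$, each nonempty group $N'\subseteq N$ and the goods $\bigcup_{i\in N'}A_i$ form a profile, called the \emph{reduced profile} of the group.

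A PO rule is \emph{consistent} if the following holds for all such $P$, $A$, and $N'$: an allocation $B$ is chosen in the reduced profile if and only if $B$, together with $(A_i)_{i\notin N'}$, is chosen in $P$.
A rule is \emph{regular} if it has the following three properties.
\begin{itemize}
\item \emph{Symmetry}: renaming the agents and goods renames the chosen allocations accordingly.
\item \emph{Continuity}: if $A\in F(P^t)$ for all $t$ and $P^t\to P$, where these profiles all have the same agents, goods, and zero entries, then $A\in F(P)$.
\item \emph{Pareto indifference}: if $A\in F(P)$ and an allocation $B$ of the same profile gives every agent the same utility as $A$, then $B\in F(P)$.
\end{itemize}

Let $\MNW(P)$ consist of the allocations that maximize the number of agents with positive utility and, subject to this, the product of the positive utilities.
These allocations are EF1 and PO \citep{CKM19}.
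The rule MNW is clearly regular.
It is also consistent, because the number of positive utilities and the sum of their logarithms are both sums over the agents.
We call $F$ \emph{exact} on $P$ if $F(P)=\MNW(P)$.

\section{The Result}

We prepare for the characterization with five lemmas, in all of which $F$ is a regular, consistent, and PO rule.
We often replace part of a chosen allocation by an allocation chosen in the corresponding reduced profile.
We call this a \emph{move}.
By consistency, a move always leads to another chosen allocation.

The first lemma is the only one that uses fairness or Pareto indifference.

\begin{lemma}\label{lem:comp}
Let $k\ge1$.
If $F$ chooses at least one PROP$k$ allocation in every positive-admitting profile with two agents, then $F$ chooses every competitive allocation of every profile.
\end{lemma}

\begin{proof}
Let $A$ be competitive in $P$.
For $g\in A_i$, put $p(g)=u_i(g)/u_i(A_i)$.
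These numbers are positive and sum to $1$ on each bundle.
Fix a large integer $W$, and let $\ell=2W|G|$ and $L=4W\ell(\ell+k)$.

Consider a profile with $L$ clones of each agent, $nLW$ \emph{coins}, and $\ell$ \emph{large goods} $g^x$, where $g\in G$ and $x\in\{1,\dots,2W\}$.
A clone of $j$ values each coin at $u_j(A_j)/W$ and values $g^x$ at $xu_j(g)/(Wp(g))$.
Since $A$ is competitive, $g^x$ is worth at most $x$ coins to every agent, and exactly $x$ coins to the clones of the agent who holds $g$ in $A$.

Among the chosen allocations of this profile, take one that minimizes the sum of the squares of the agents' numbers of coins.
Suppose that two agents hold $c\ge2$ coins in total.
Their reduced profile is positive-admitting, so it has a chosen PROP$k$ allocation.
That allocation gives each of them at least $c/2-2W(\ell+k)$ coins, and at least $c/2-k$ coins if their reduced profile has no large good.
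By minimality, their present numbers of coins differ by at most $4W(\ell+k)$, and by at most $2k$ if neither holds a large good.
These bounds are trivial when $c\le1$.

At most $\ell<L$ agents hold large goods, so each $i\in N$ has a clone $i^*$ who holds only coins, say $W_i$ of them.
As the average number of coins is $W$, we have
\[
|W_i-W|\le 2k+\frac{\ell\cdot4W(\ell+k)}{nL}\le2k+1.
\]
For large $W$, we can therefore round the numbers $p(g)W_i$, for $g\in A_i$, to integers $x_g\in\{1,\dots,2W\}$ with sum $W_i$.
For all $i\in N$ and $g\in A_i$, let $i^*$ give $x_g$ coins to the holder of $g^{x_g}$ in exchange for that good.
Nobody becomes worse off.
By PO, nobody becomes better off either, so the new allocation is chosen by Pareto indifference.

Now restrict to the agents $i^*$ and rename.
This shows that $A$ is chosen when each $u_j(g)$ is multiplied by $x_g/(Wp(g))$.
These factors tend to $1$ as $W\to\infty$, so $A\in F(P)$ by continuity.
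\end{proof}

In Lemmas~\ref{lem:duel}--\ref{lem:switch}, we assume in addition that \emph{$F$ chooses every competitive allocation}.

A \emph{duel} is a profile with two agents and exactly one contested good.
An agent's \emph{claim} on a good is the pair $(S,v)$, where $v>0$ is her value for it and $S$ is the possibly empty multiset of her values for the other goods she holds.
The \emph{index} of the claim is $s/v$, where $s$ is the sum of $S$.
We write $S+\delta$ for $S$ with an extra element $\delta$.
For a duel between claims $a$ and $a'$, write $a\succeq a'$ if some chosen allocation gives the good to the agent with claim $a$, and $a\succ a'$ if all do.
By symmetry, these relations are well defined and $a\succeq a$.

\begin{lemma}\label{lem:duel}
Let $a=(S,v)$ and $a'=(S',v')$ have indices $r$ and $r'$.
If $r<r'$, then $a\succ a'$.
If $r=r'>0$, then $a\succeq a'$.
\end{lemma}

\begin{proof}
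Let agents $1$ and $2$ have these claims on $g$, and let $s'$ be the sum of $S'$.
We first show that
\begin{equation}\label{eq:gap}
r+1<r'\quad\text{implies}\quad a\succ a'.
\end{equation}
Add a good $h$ and an agent $3$, who has her own private goods with values $S$ and values each of $g,h$ at $v$.
Agent $1$ does not value $h$, while agent $2$ values it at $s'/(r+1)>v'$.
Giving $g$ to agent $1$ and $h$ to agent $3$ is competitive, and hence chosen.
If $a'\succeq a$, we can move $g$ to agent $2$.
Exchanging $g$ and $h$ is then a Pareto improvement, a contradiction.
This proves \eqref{eq:gap}.

Now suppose that $r<r'$ but $a'\succeq a$.
We will widen the gap between the indices until it contradicts \eqref{eq:gap}.
Let $t=(2r'+1)/(2r+1)>1$, and fix $\varepsilon>0$ with $t\varepsilon<\min\{1,(t-1)/2\}$.
Put
\[
\delta=\varepsilon v,\qquad \delta'=t\varepsilon v',\qquad b=(S+\delta,v),\qquad b'=(S'+\delta',v').
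\]
The index of $b$ is $r+\varepsilon<r'$.
Let $Q$ be the original duel with an extra good $h$, which agents $1$ and $2$ value at $\delta$ and $\delta'$.
The possible claims on $h$ are
\[
m_1=(S,\delta),\qquad m_2=(S',\delta'),\qquad m_3=(S'+v',\delta'),\qquad m_4=(S+v,\delta),
\]
with indices $r/\varepsilon$, $r'/(t\varepsilon)$, $(r'+1)/(t\varepsilon)$, and $(r+1)/\varepsilon$.
Since $r'=tr+(t-1)/2$, each index exceeds the previous one by more than $1$.
Thus $m_i\succ m_j$ for $i<j$ by \eqref{eq:gap}.
Let $B$ be the allocation of $Q$ that gives $g$ to agent $1$, $h$ to agent $2$, and each private good to the agent who values it.

\emph{We have $B\notin F(Q)$.}
Add to $Q$ an outsider with claim $a$ on $g$, who otherwise values only her own private goods.
Take a chosen allocation.
If the outsider holds $g$, then agent $1$ holds $h$ because $m_1\succ m_2$, so we can move $g$ to agent $2$ because $a'\succeq a$.
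Hence, in some chosen allocation, the reduced profile of agents $1$ and $2$ is $Q$.
If $B\in F(Q)$, we can move to $B$, and then move $g$ to the outsider because $a\succeq a$.
Agent $2$ still holds $h$, contradicting $m_1\succ m_2$.

\emph{If $b\succeq b'$, then $B\in F(Q)$.}
This time, add to $Q$ a good $g'$ that agent $2$ values at $v'$ and agent $1$ does not value.
Add three outsiders, with claims $b$ on $g$, $b$ on $g'$, and $m_3$ on $h$, respectively.
Each of them otherwise values only her own private goods.
Take a chosen allocation.
By \eqref{eq:gap}, agent $2$ does not hold both $g$ and $g'$, as her claim on $g$ would have index at least $r'+1>(r+\varepsilon)+1$.
If she holds $g$, symmetry in her reduced profile with the first two outsiders lets us exchange it for $g'$.
If an outsider now holds $g$, then agent $1$ holds $h$, because $m_1\succ m_2$ and $m_1\succ m_3$.
Her claim on $g$ is then $b$, and we can move $g$ to her.

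We may thus assume that agent $1$ holds $g$.
She does not hold $h$, since $m_3\succ m_4$.
If an outsider holds $h$, we move it to agent $2$, whose claim on it is $m_2$ or $m_3$.
If agent $2$ holds $g'$, her claim on it is now $b'$, and we move it to its outsider.
The resulting allocation restricts to $B$, as required.

The two statements together give $b'\succ b$.
The new indices $r+\varepsilon$ and $r'+t\varepsilon$ yield the same $t$, so we can repeat the argument with the same $\varepsilon$.
Each repetition increases the gap by $(t-1)\varepsilon$, which eventually contradicts \eqref{eq:gap}.
This proves the first assertion.
The second follows by increasing $v$ slightly and using continuity.
\end{proof}

An agent's \emph{gain} from a good is the factor $1+1/r$ by which it multiplies her utility, where $r$ is the index of her claim; the gain is infinite if $r=0$.
A \emph{dealer} for a contested good $g$ is an agent who has at least one private good and values no other contested good.
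Her gain from $g$ is her \emph{price}.
We can add a dealer with any price $p>1$, by giving her a private good of value $1$ and letting her value $g$ at $p-1$.
Lemma~\ref{lem:duel} has the following consequence.
\begin{itemize}
\item[(D)] Suppose that in a chosen allocation, $g$ is held either by its dealer or by an agent $i$ who values it.
Then $i$ holds $g$ if her gain is above the price, and the dealer holds $g$ if it is below.
In case of equality, $g$ can be moved either way.
\end{itemize}

A \emph{shop} is a profile with a \emph{buyer} and two dealers, for two different goods that the buyer values.

\begin{lemma}\label{lem:shop}
$F$ is exact on every shop.
\end{lemma}

\begin{proof}
Let the buyer value her private goods at $e\ge0$ in total and the contested goods $g,h$ at $x,y$, and let the prices be $p,q$.
Up to a common factor, the Nash products of her four possible purchases are
\[
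\sigma_\emptyset=e,\qquad \sigma_g=\frac{e+x}{p},\qquad \sigma_h=\frac{e+y}{q},\qquad \sigma_{gh}=\frac{e+x+y}{pq}.
\]
By (D), a chosen purchase cannot be improved by adding or removing one good.
Since $\sigma_\emptyset\sigma_{gh}<\sigma_g\sigma_h$, a chosen purchase of neither good or of both goods is optimal.
The only possible non-optimal choice is therefore a \emph{mistake of size $\eta>1$}: one good is purchased, although the other would give $\eta$ times the Nash product.
We show that any mistake leads to another of the same size at lower prices.

Suppose that $\{g\}$ is chosen and $\sigma_h=\eta\sigma_g$.
Call this buyer agent $1$, and define her \emph{floor prices} by
\[
p_1=\frac{e+x+y}{e+y}>1,\qquad q_1=\frac{e+x+y}{e+x}>1.
\]
These are her gains from each good when she holds the other.
From $\sigma_g\ge\sigma_{gh}$ and $\sigma_h=\eta\sigma_g$, we obtain
\begin{equation}\label{eq:floor}
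q\ge q_1,\qquad \frac pq=\eta\,\frac{p_1}{q_1},\qquad p\ge\eta p_1.
\end{equation}
Let agent $2$ have one private good of value $1$ and value $g,h$ at $p-1,q-1$.
Her floor prices are
\[
p_2=\frac{p+q-1}{q}\in(1,p),\qquad q_2=\frac{p+q-1}{p}\in(1,q).
\]
Let $Q$ consist of agents $1$ and $2$, their private goods, and $g,h$.
Let $A$ be the allocation of $Q$ in which, besides their private goods, agent $1$ receives $g$ and agent $2$ receives $h$.

We have $A\in F(Q)$.
Indeed, add the two original dealers and take a chosen allocation.
By (D), agent $2$ holds at most one of $g,h$, and we can return it to its dealer.
We can then move to the mistake of agent $1$, and finally move $h$ to agent $2$ by (D).

Next, we prove the following for $\{i,j\}=\{1,2\}$.
\begin{itemize}
\item[(T)] Consider the shop with buyer $j$ and prices $(p_i,q_i)$.
If every chosen purchase consists of exactly one good, then purchasing the good that $j$ holds in $A$ is chosen.
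\end{itemize}
Write $\{g,h\}=\{z,w\}$ with $u_i(z)\ge u_i(w)$.
Add to $Q$ dealers for $g,h$ at prices $p_i,q_i$.
Also add a good $z'$, which $i$ values like $z$ and $j$ does not value, with a dealer identical to that of $z$.

From any chosen allocation, we can make $z'$ the only contested good of $i$ without affecting $j$.
If $i$ holds both $z$ and $z'$, her gain from $z$ is at most its price because $u_i(z')\ge u_i(w)$, so she can return $z$.
If she holds $z$ but not $z'$, she can exchange them by symmetry.
If she holds neither, she can buy $z'$ by (D).
After this, she can return $w$ by (D) if she holds it.
Conversely, suppose that $z'$ is her only contested good.
She can exchange it for $z$ or for $w$, provided that the desired good is with its dealer: for $z$ by symmetry, and for $w$ by buying $w$ and then returning $z'$, both at equality in (D).

Now let $z'$ be the only contested good of $i$.
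Agent $j$ and the dealers for $g,h$ form the shop in (T), so $j$ holds exactly one of $g,h$.
Let $i$ exchange $z'$ for the other.
The reduced profile of $i$ and $j$ is now $Q$, so we can move to $A$.
Finally, let $i$ exchange her good for $z'$ again and restrict to the shop.
This proves (T).

We distinguish two cases for the shop with buyer $2$ and prices $(p_1,q_1)$.
In this shop the empty purchase is not chosen, since $p_1<p$.

\emph{Case 1: purchasing both goods is not chosen.}
By (T), $\{h\}$ is chosen.
This is a mistake of size $(p/p_1)/(q/q_1)=\eta$.
By \eqref{eq:floor}, the product of the prices has been divided by at least $\eta$.

\emph{Case 2: purchasing both goods is chosen.}
Then $q_2\ge q_1$ by (D).
Since $p_2/q_2=p/q$, \eqref{eq:floor} gives $p_1<p_2<p$.
At prices $(p_2,q_2)$, buyer $1$ does not purchase both goods, as $p_1<p_2$.
Nor is her purchase empty, as her gain from $g$ alone is at least $p>p_2$.
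By (T), $\{g\}$ is chosen, which is again a mistake of size $\eta$ by the same buyer.
Both prices have been multiplied by
\[
1-\Bigl(1-\frac1p\Bigr)\Bigl(1-\frac1q\Bigr)\le1-\Bigl(1-\frac1{p_1}\Bigr)\Bigl(1-\frac1{q_1}\Bigr)<1,
\]
where the middle expression depends only on the buyer.

Iterating gives an infinite sequence of mistakes of size $\eta$, with decreasing price products.
Since all prices exceed $1$, Case~1 occurs only finitely often.
Afterward the buyer is fixed, and Case~2 drives the prices to zero.
This contradiction shows that only MNW allocations are chosen in shops.

Conversely, let $B$ be an MNW allocation of a shop, and multiply $u_i(z)$ by $1-\varepsilon$ whenever $z\notin B_i$.
The result is a shop whose only MNW allocation is $B$, so $B$ is chosen there.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:match}
$F$ is exact on every positive-admitting profile in which the number of contested goods equals the number of agents without private goods.
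\end{lemma}

\begin{proof}
Let $G_0$ and $N_0$ be these sets of goods and agents in the profile $P$.
The MNW allocations correspond to the bijections $\mu:N_0\to G_0$ that maximize $\prod_{i\in N_0}u_i(\mu(i))$.
Fix such a $\mu$.
Linear programming duality for the assignment problem \citep{SS71}, with weights $\ln u_i(g)$ on the pairs with $u_i(g)>0$, gives positive numbers $p(g)$ such that
\begin{equation}\label{eq:dual}
\frac{u_i(\mu(i))}{p(\mu(i))}\ge\frac{u_i(g)}{p(g)}\qquad\text{for all }i\in N_0\text{ and }g\in G_0.
\end{equation}
Scale these numbers so that they all exceed $2$, as well as every gain that an agent outside $N_0$ can have while holding her private goods.
Add a dealer for each $g\in G_0$ at price $p(g)$.
For each $i\in N_0$, add a good $c_i$ with a dealer at price $p(\mu(i))$.
Agent $i$ values $c_i$ like $\mu(i)$, and no other agent of $N$ values it.

Take a chosen allocation.
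By (D), the agents of $N\setminus N_0$ hold only their private goods.
Each $i\in N_0$ holds at most one good, since otherwise her gain from her least valuable good would be at most $2$.
She also holds at least one, by (D) applied to $c_i$.
By Lemma~\ref{lem:shop} and \eqref{eq:dual}, we can move every $i\in N_0$ to $c_i$, and afterward move every $i\in N_0$ to $\mu(i)$.
Hence the allocation given by $\mu$ is chosen in $P$.

We can now move to any $A\in F(P)$.
By the previous paragraph, $A$ is given by a bijection $\nu:N_0\to G_0$.
Lemma~\ref{lem:shop}, applied to $i$ and the dealers for $\nu(i)$ and $c_i$, yields $u_i(\nu(i))/p(\nu(i))\ge u_i(\mu(i))/p(\mu(i))$.
Multiplying over $i\in N_0$ cancels the prices, so $A\in\MNW(P)$.
\end{proof}

A \emph{switch} is a profile with an agent $i$, two \emph{keepers} $K,K'$, and three contested goods $c,c',H$.
Agent $i$ has private goods of total value $e\ge0$ and values $c,c'$ at $x,y>0$.
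Keeper $K$ values $c$ at $w>0$ and $H$ at $wM$, while $K'$ values $c'$ at $w$ and $H$ at $wM'$.
All other values are zero, and we require $M>e/x$ and $M'>e/y$.

\begin{lemma}\label{lem:switch}
$F$ is exact on every switch.
\end{lemma}

\begin{proof}
If $e=0$, apply Lemma~\ref{lem:match}.
Suppose that $e>0$.
Let $X$ give $c,H,c'$ to $i,K,K'$, respectively, and let $Y$ give $c',c,H$ to $i,K,K'$, respectively.
Their Nash products are $w^2(e+x)M$ and $w^2(e+y)M'$.
By the bounds on $M$ and $M'$, every MNW allocation is one of these two.
Assume without loss of generality that $(e+x)M\le(e+y)M'$.

Add a dealer for $H$ at price $(e+x)M/e>1$.
In a chosen allocation, a keeper without $H$ holds her other good, by Lemma~\ref{lem:duel}.
A keeper with $H$ does not, by the same lemma and the bounds on $M$ and $M'$.
The only candidates are thus $X$, $Y$, and the allocation $Z$ in which the dealer holds $H$ and the keepers hold $c,c'$.
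The allocations $X$ and $Z$ have equal Nash products.

Now $X$ and $Z$ differ only within a shop whose buyer is $K$, with $i$ as the dealer for $c$.
Likewise, $Y$ and $Z$ differ only within a shop whose buyer is $K'$.
By Lemma~\ref{lem:shop}, $Y$ is chosen, and $X$ is chosen if and only if $(e+x)M=(e+y)M'$.
By consistency, the same holds in the switch.
\end{proof}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$, and let $F$ be a regular, consistent, and PO rule.
The following statements are equivalent:
\begin{enumerate}[label=(\alph*)]
\item In every positive-admitting profile, all allocations chosen by $F$ are EF1.
\item In every positive-admitting profile with two agents, $F$ chooses at least one PROP$k$ allocation.
\item In every profile, $F$ chooses all competitive allocations.
\item $F(P)=\MNW(P)$ for every positive-admitting profile $P$.
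\end{enumerate}
\end{theorem}

\begin{proof}
The implication (d) $\Rightarrow$ (a) is due to \citet{CKM19}, and (a) $\Rightarrow$ (b) holds because EF1 implies PROP1.
Lemma~\ref{lem:comp} gives (b) $\Rightarrow$ (c).
Assume (c).
We prove (d) by induction on the number of contested goods.

Let $P$ be positive-admitting.
The agents without private goods can be matched to distinct contested goods that they value.
If this matching uses all contested goods, and in particular if there are none, Lemma~\ref{lem:match} applies.
Otherwise, there is a contested good $g$ whose deletion leaves a positive-admitting profile.
We will build a larger profile in which $g$ can be replaced by a private good, whose value can then be changed step by step.

\emph{The options.}
For an agent $i$ who values $g$ and $t\in[0,u_i(g)]$, let $P(i,t)$ be $P$ with $g$ replaced by a private good of $i$ with value $t$.
For $t=0$, we simply delete $g$.
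By induction, $F$ is exact on $P(i,t)$.
The maximum Nash product of this profile is
\[
V(i,t)=\max_Z\ (u_i(Z_i)+t)\prod_{j\ne i}u_j(Z_j)>0,
\]
where $Z$ ranges over the allocations of $G\setminus\{g\}$.
This is the maximum of finitely many affine functions of $t$.
Hence there is a finite grid in $[0,u_i(g)]$, containing both endpoints, in which any two consecutive points have a common maximizer $Z$.

Our \emph{options} are the pairs $(i,t)$ with $t>0$ in the grid of $i$, a \emph{null option} $0$ standing for all pairs $(i,0)$, and an \emph{original option} $*$.
Let $V(0)$ be the common value of the $V(i,0)$, and let $V(*)=\max_iV(i,u_i(g))$, which is the maximum Nash product of $P$.

\emph{The larger profile.}
Put $c_*=g$.
For each option $o=(i,t)$, add a good $c_o$ that $i$ values at $t$ and no other agent of $N$ values.
Let $T$ be the finite set of positive values that the agents of $N$ have for the goods $c_o$, including $c_*$.
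There is a number $w$ with
\begin{equation}\label{eq:w}
(\emptyset,w)\succeq(\emptyset,t)\qquad\text{for all }t\in T.
\end{equation}
To find one, apply $F$ to a single good with one agent for each value in $T$, and take the winner's value.

Add one more good $H$, which no agent of $N$ values.
For each option $o\ne0$, add a keeper $K_o$ who values only $c_o$ and $H$, at $w$ and $wM_o$, where $M_o=C/V(o)$.
For the null option, add a dealer for $H$ at price $C/V(0)$.
Here $C$ is large enough that this price exceeds $1$ and $M_o>u_j(G)/t$ for all $o\ne0$, $j\in N$, and $t\in T$.

Take a chosen allocation of this profile.
If a keeper $K_o$ holds nothing, we can move $c_o$ to her.
This follows from Lemma~\ref{lem:duel} if its holder has another good, and from \eqref{eq:w} otherwise.
We may therefore assume that every keeper $K_o$ without $H$ holds $c_o$.
All moves below preserve this property.
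If $K_o$ holds $H$, then $c_o$ is with an agent of $N$, by Lemma~\ref{lem:duel} and the bound on $M_o$.

We say that the allocation is \emph{at $o$} if $K_o$ holds $H$, and \emph{at $0$} if the dealer does.
The reduced profile of $N$ is $P$ at $*$, is $P(i,t)$ at $(i,t)$, and is $P$ without $g$ at $0$.
Up to a factor independent of $o$, the Nash product of an allocation at $o$ is
\begin{equation}\label{eq:product}
\frac{\text{product of the utilities of the agents in }N}{V(o)}.
\end{equation}

\emph{Moving between the options other than $*$.}
At such an option, the induction hypothesis lets us move to any maximizer $Z$.
Given a neighboring point in the grid of an agent $i$, take $Z$ to be a maximizer for both points.
Passing to the neighboring option while keeping $Z$ leaves \eqref{eq:product} equal to $1$.
If both points are positive, this change takes place within the switch formed by $i$ and the two keepers.
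If one point is zero, it takes place within a shop whose buyer is the keeper and whose dealers are $i$ and the dealer for $H$; here $u_i(Z_i)>0$ because $V(0)>0$.
By Lemmas~\ref{lem:switch} and~\ref{lem:shop}, the change is a move.
All grids meet at the null option.
Hence, from a chosen allocation at any option other than $*$, we can reach every maximizer at every option other than $*$.

\emph{Leaving the original option.}
Suppose that a chosen allocation is at $*$ and that $i$ holds $g$.
Let $o=(i,u_i(g))$.
Passing to $o$ multiplies the Nash product of the switch formed by $i$, $K_*$, and $K_o$ by $V(*)/V(o)\ge1$.
Lemma~\ref{lem:switch} therefore shows that
\begin{equation}\label{eq:leave}
V(i,u_i(g))=V(*),\quad\text{and we can move to }(i,u_i(g))\text{ without reallocating }G\setminus\{g\}.
\end{equation}
In particular, some chosen allocation is at an option other than $*$.

\emph{Conclusion.}
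Let $B\in\MNW(P)$, with $g\in B_j$.
Its restriction to $G\setminus\{g\}$ is a maximizer at $(j,u_j(g))$, so we can reach it.
Since $V(j,u_j(g))=V(*)$, Lemma~\ref{lem:switch} lets us move from there to $*$.
The agents of $N$ now hold $B$, so $B\in F(P)$.

Conversely, let $A\in F(P)$, with $g\in A_i$.
In the allocation just reached, we can replace $B$ by $A$ and apply \eqref{eq:leave}.
The utilities of the agents in $N$ are the same as under $A$, and by exactness on $P(i,u_i(g))$, their product is $V(i,u_i(g))=V(*)$.
Hence $A\in\MNW(P)$, which completes the induction.
\end{proof}

The fairness requirement cannot be omitted, since maximizing the sum of the utilities is regular, consistent, and PO.
Nor is it enough to require only that restrictions of chosen allocations be chosen.
To see this, consider the rule that chooses all MNW allocations and, when $|G|=|N|$ and all values are positive, also all one-to-one assignments of maximum total utility.
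This rule is regular, PO, and EF1, and its choices are preserved under restriction.
Yet it differs from MNW when two agents have values $(10,6)$ and $(2,1)$.
We do not know whether any of the three regularity conditions can be dropped from Theorem~\ref{thm:main}, although the implication (c) $\Rightarrow$ (d) does not use Pareto indifference.

Finally, the same axioms show that MNW has no counterpart for \emph{chores} with positive additive costs.
Here PROP$k$ means that each agent's cost is at most $1/n$ of her total cost for all chores once at most $k$ of her own chores are removed.
We claim that \emph{for every $k$, no regular, consistent, and PO rule for chores chooses only PROP$k$ allocations.}

Suppose that such a rule exists, and define competitive allocations with costs in place of utilities and the inequality reversed.
In the proof of Lemma~\ref{lem:comp}, the chore $g^x$ now costs every agent at least $x$ coins, with equality for the clones of the holder of $g$, so the exchanges still hurt nobody.
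The bound $4W(\ell+k)$ is replaced, also in the definition of $L$, by $\ell X+2k$, where $X$ is the largest cost of a large chore measured in coins.
The rest of that proof is unchanged, so all competitive allocations are chosen.

Let $m=2k+1$, and take $2m$ chores of each of three types.
Agents $1,1'$ have costs $(1,1,2)$ for the three types, and agents $2,2'$ have costs $(2,1,1)$.
It is competitive to give each of $1,1'$ exactly $m$ chores of each of the first two types, and each of $2,2'$ exactly $m$ chores of the third.
In the reduced profile of $1'$ and $2'$, it is also competitive to give the second type to $2'$ instead.
After this move, agents $1$ and $1'$ hold $2m$ and $m$ chores, all of cost $1$ to both.
Their reduced allocation is chosen but violates PROP$k$, since $2m-k>3m/2$.

\end{document}
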